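# OPTIMAL-ORDER FINITE ELEMENT ESTIMATES FOR STATIC ELASTOPLASTICITY AND ITS OPTIMAL CONTROL AT REGULAR ELASTIC-PLASTIC INTERFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conforming finite elements for static elastoplasticity with linear kinematic hardening and for its boundary control, on quasi-uniform meshes that ignore the elastic-plastic interface. The exact strain is assumed to be Lipschitz continuous and to cross the yield surface transversally along a $C^2$ interface. Suppose that the boundary is smooth, has separate Dirichlet and Neumann components, and is not met by the interface. Then the error is $O(h)$ for the stress in $L^\infty$ and for the position of the interface, and $O(h^2)$ for the displacement in $L^2$. Under quadratic growth, the errors of the optimal control and the optimal value are $O(h)$ and $O(h^2)$. In two dimensions the estimates for the state extend to corners, mixed boundary conditions and interfaces that meet the boundary at nonzero angles. Examples show that the order for the control is sharp for every polynomial degree, and that the $L^2$ estimate fails without transversality.

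**Mathematics Subject Classification.** 65N15, 65N30, 49M25, 74C05, 35R35.

**Keywords and phrases.** Elastoplasticity, optimal control of variational inequalities, pointwise error estimates, Aubin–Nitsche argument, quadratic growth.

## 1. INTRODUCTION

We prove a priori error estimates for the finite element approximation of static elastoplasticity with linear kinematic hardening and of an optimal control problem governed by it. Both problems are formulated at the end of this section.

Betz and Meyer [6] found second-order conditions which imply quadratic growth of the objective. A main use of quadratic growth is to bound the error of a computed control by the square root of the error in the objective. Meyer and Thoma [15] did this for the obstacle problem; see [9, 16] for other nonsmooth problems.

For elastoplasticity, the known a priori estimates concern the energy norm [4, 7, 12]. For linear elements they give at best $O(h)$ for the objective, and hence $O(h^{1/2})$ for the control. Duality has been used for a posteriori estimates [19]. To our knowledge, however, the literature contains no $L^2$ estimate of order $h^2$, no pointwise stress estimate of order $h$, and no finite element rate for optimal controls in this model. Even for the obstacle problem, the order $h^2$ in $L^2$ can fail [8].

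There are two difficulties. First, the tangent tensor jumps across the elastic-plastic interface, so an unfitted mesh approximates the dual solution only with order $h^{1/2}$ [3]. Second, the linearization error is of first order wherever the discrete and the exact solution lie in different phases. The fixed point arguments used for smooth nonlinear systems [10] therefore do not apply.

Roughly speaking, we call the exact solution regular at a point if, nearby, its strain is Lipschitz continuous and crosses the yield surface transversally along a $C^2$ interface. A regular boundary point must be smooth, carry only one boundary condition and lie off the interface. We prove the following.

1. On compact sets of regular points, the stress and the position of the interface are approximated pointwise with order $h$, provided the energy error nearby is $O(h)$ (Theorem 3.3).
2. If all points are regular, the displacement error in $L^2$ is $O(h^2)$. In two dimensions we also allow finitely many corners, changes of the boundary condition and junctions of the interface, as long as the strain stays Lipschitz continuous and transversal (Theorem 3.4).
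3. If all points are regular for an optimal state and quadratic growth holds, the control error is $O(h)$ and the error of the optimal value is $O(h^2)$ (Theorem 4.3).
4. The order $h$ for the control is sharp for every polynomial degree, even if the control is not discretized. Without transversality, the $L^2$ error of linear elements can be of order $h$ for a polynomial solution (Section 5).

Regularity is a hypothesis on one exact solution. Nothing is assumed about discrete solutions or neighbouring controls. We show that the hypothesis holds for an open set of loads on a thick-walled ring or shell, but we do not claim that it is generic. The result for controls does not cover interfaces that meet the boundary.

The proofs rest on an induction over length scales. If the strain error has mean size $h$ on a ball of radius $R$, then the two solutions are in different phases only on a fraction $(h/R)^{2/3}$ of the ball. Powers of these fractions are summable over dyadic radii, which allows the bound to be passed down to $R\approx h$. The tools come from the linear theory: local energy estimates [17], regularized Green's functions [18] and dyadic decompositions [11, 20]. The idea of borrowing Lipschitz regularity from a limit operator, down to a smallest scale, goes back to Avellaneda and Lin [2].

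Section 2 collects preliminary results. Section 3 treats the state equation and Section 4 the control problem. Section 5 contains the examples.

### Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, have boundary $\Gamma=\Gamma_D\cup\Gamma_N$. We set
$$V=\{v\in H^1(\Omega;\mathbb R^d): v=0\text{ on }\Gamma_D\},\qquad U=L^2(\Gamma_N;\mathbb R^d).$$
The symmetric matrices form the space $\mathbb S$. The deviator of $\tau\in\mathbb S$ is $\tau^D$, and $\varepsilon(v)$ is the symmetric gradient. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. For a centre $y\in\bar\Omega$ that is clear from the context, let
$$\Omega_R=\Omega\cap B_R(y),\qquad [\phi]_{q,R}=R^{-d/q}\|\phi\|_{L^q(\Omega_R)}.$$
We put $\langle v\rangle_R=0$ if $B_R(y)$ meets $\Gamma_D$. Otherwise $\langle v\rangle_R$ is the mean of $v$ over $\Omega_R$. Generic constants $c$ do not depend on the mesh size $h$, which is always taken sufficiently small.

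### Statement of the optimal control problem

The plastic strain and the stress belonging to a strain $\tau\in\mathbb S$ are
$$P(x,\tau)=\operatorname*{argmin}_{p\in\mathbb S,\ \operatorname{tr}p=0}\ \tfrac12\mathbb C(\tau-p):(\tau-p)+\tfrac12\mathbb Hp:p+\sigma_0|p|,\qquad F(x,\tau)=\mathbb C(\tau-P(x,\tau)).\tag{1.1}$$
The state $u=G(g)\in V$ solves
$$(F(\cdot,\varepsilon(u)),\varepsilon(v))=(f,v)+(g,v)_U\qquad\forall v\in V.\tag{1.2}$$
This is the displacement form [6, (2.7)] of the variational inequality of static elastoplasticity. Replacing $V$ by a finite element space $V_h$ defines $G_h(g)$. Integrals are evaluated exactly. The control problem is
$$\min_{g\in U_{\rm ad}}\ J(g)=\tfrac12\|G(g)-u_d\|^2+\tfrac\nu2\|g-g_d\|_U^2,\qquad U_{\rm ad}=\{g\in U: g\in\mathcal C\text{ a.e.}\}.\tag{P}$$
The discrete objective $J_h$ has $G_h$ in place of $G$. It is minimized over $U_{\rm ad}\cap U_h$, where $U_h$ is either $U$ or the space of functions that are constant on each boundary face.

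### Standing assumption

**Assumption 1.1.**

1. $\Omega$ is a bounded Lipschitz domain, $\Gamma_D$ is closed with positive measure, $\Gamma_N=\Gamma\setminus\Gamma_D$, and $\Omega\cup\Gamma_N$ is regular in Gröger's sense, as in [6].
2. The tensors $\mathbb C(x),\mathbb H(x)$ are symmetric, uniformly positive definite and Lipschitz continuous in $x$. Moreover, $\sigma_0,\nu>0$ and $f,u_d\in L^\infty(\Omega;\mathbb R^d)$. The function $g_d$ is Lipschitz continuous, and $\mathcal C\subset\mathbb R^d$ is nonempty, closed and convex.
3. The meshes are conforming partitions of $\bar\Omega$ into possibly curved simplices $T=\Phi_T(\hat T)$ of diameter at most $h$, with $|\nabla\Phi_T|\le ch$, $|\nabla\Phi_T^{-1}|\le c/h$ and $|\nabla^2\Phi_T|\le ch^2$. Parametrizations of common faces match, and $\Gamma_D$ is a union of faces. The space $V_h$ consists of the $v\in V$ for which every $v\circ\Phi_T$ is a polynomial of degree at most $k$. The degree $k\ge1$ is fixed.

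Fix $\bar g\in U$ and put $\bar u=G(\bar g)$ and
$$\rho(x,\tau)=|(\mathbb C(x)\tau)^D|-\sigma_0,\qquad \bar\rho=\rho(\cdot,\varepsilon(\bar u)).$$
The plastic zone is $\{\bar\rho>0\}$. Wherever $\bar\rho$ is continuous, its zero set $\mathcal B\subset\bar\Omega$ is called the interface. It is the biactive set of [6].

**Definition 1.2.** A point $y\in\bar\Omega$ is *regular* if $\bar u$ is of class $W^{2,\infty}$ near $y$ and one of the following holds.

- $y\in\Omega\setminus\mathcal B$.
- $y\in\Gamma\setminus\mathcal B$, and near $y$ the boundary is $C^2$ and lies either in $\Gamma_D$ or in $\Gamma_N$.
- $y\in\Omega\cap\mathcal B$, and near $y$ the set $\mathcal B$ is a $C^2$ hypersurface and $\operatorname{dist}(\cdot,\mathcal B)\le c|\bar\rho|$.

The load $\bar g$ is *regular* if all points of $\bar\Omega$ are regular.

For $d=2$, the load is *piecewise regular* if the following three conditions hold.

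- $\bar u\in W^{2,\infty}(\Omega)$ and $\min\{1,\operatorname{dist}(\cdot,\mathcal B)\}\le c|\bar\rho|$ in $\Omega$.
- The points that are not regular form a finite set $\mathcal Z$.
- Near each $y\in\mathcal Z$, the set $\Gamma\cup\mathcal B$ consists of finitely many $C^2$ arcs that leave $y$ in pairwise different directions. Apart from $y$, each arc meets only one of $\Gamma_D$, $\Gamma_N$, $\mathcal B$.

## 2. KNOWN AND PRELIMINARY RESULTS

Let $I_h$ be nodal interpolation. By scaling (cf. [5]), the error $\eta=I_hv-v$ satisfies
$$\|\eta\|_{L^q(T)}+h\|\nabla\eta\|_{L^q(T)}\le\begin{cases}ch^2\|\nabla v\|_{W^{1,q}(T)},&q\in\{2,\infty\},\\ ch\|\nabla v\|_{L^q(T)},&q\in\{4,\infty\}.\end{cases}\tag{2.1}$$
We also use the usual inverse estimates on elements.

**Lemma 2.1.**

(i) *$F(x,\cdot)$ is a gradient. It is Lipschitz continuous and strongly monotone, uniformly in $x$, and $|F(x,\tau)-F(x',\tau)|\le c|x-x'||\tau|$.*

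(ii) *$P=0$ if and only if $\rho\le0$. For $\rho\ge0$ we have $P=\Lambda\Xi$. Here $\Lambda\in\mathbb R$ and $\Xi\in\mathbb S$ are analytic functions of $(\mathbb C,\mathbb H,\tau)$ near $\{\rho\ge0\}$, and $\Lambda/\rho$ is smooth and positive.*

*Proof.* $F(x,\cdot)$ is the gradient of the minimal value in (1.1). Lipschitz continuity and strong monotonicity are shown in the proof of [6, Thm. 2.4].

With $Mp=((\mathbb C+\mathbb H)p)^D$, the minimizer is characterized by $(\mathbb C\tau)^D-MP\in\sigma_0\partial|P|$. Monotonicity of $\partial|\cdot|$ gives $|P|\le c|\tau|$ and the estimate in $x$. The inclusion also gives the first claim in (ii).

For $P\neq0$, the quantities $\Lambda=|P|/\sigma_0$ and $\Xi=P/\Lambda$ satisfy $\Xi=(I+\Lambda M)^{-1}(\mathbb C\tau)^D$. Thus $\Lambda$ is a zero of $\lambda\mapsto|(I+\lambda M)^{-1}(\mathbb C\tau)^D|-\sigma_0$. This function equals $\rho$ at $0$ and has negative derivative. The implicit function theorem gives the rest. ∎

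By (i) and Korn's inequality, $G$ and $G_h$ are uniformly Lipschitz continuous from $U$ to $V$, and
$$\|G_h(g)-G(g)\|_V\le c\inf_{v_h\in V_h}\|G(g)-v_h\|_V.\tag{2.2}$$
By [6, Thm. 2.4] and the trace theorem, there is $p\in(2,3]$ with
$$\|G(g)-\bar u\|_{W^{1,p}(\Omega)}\le c\|g-\bar g\|_U.\tag{2.3}$$
If $B_{2R}(y)\subset\Omega$, then $u=G(g)$ satisfies, for every constant matrix $Q$,
$$[\nabla^2u]_{2,R}\le c\big(R^{-1}[\nabla u-Q]_{2,2R}+[\nabla u]_{2,2R}+1\big).\tag{2.4}$$
This is the standard difference quotient estimate. One tests (1.2) with $D_i^{-t}(\omega^2(D_i^tu-Q\mathbf e_i))$ for a cutoff $\omega$ and uses (i) and Korn's inequality.

Put $\mathbb A(x,\tau)=\mathbb C(x)$ for $\rho\le0$ and $\mathbb A=\partial_\tau F$ for $\rho>0$. The tangent tensor, its bilinear form and the secant tensor are
$$A=\mathbb A(\cdot,\varepsilon(\bar u)),\qquad a(z,v)=(A\varepsilon(z),\varepsilon(v)),\qquad \tilde A[v_1,v_2]=\int_0^1\mathbb A\big(\cdot,\varepsilon(v_2+t(v_1-v_2))\big)\,dt.$$
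These tensors are symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. A segment meets the convex set $\{\rho\le0\}$ in an interval. Hence $F(\cdot,\varepsilon(v_1))-F(\cdot,\varepsilon(v_2))=\tilde A[v_1,v_2]\,\varepsilon(v_1-v_2)$.

**Definition 2.2.** A ball $B_{R_0}(y)$ with $y\in\bar\Omega$ and $R_0\le1$ is *good* with constant $c_0$ if:

- $\|\bar u\|_{W^{2,\infty}(\Omega_{8R_0})}\le c_0$;
- at most one of $\Gamma_D,\Gamma_N,\mathcal B$ meets $B_{8R_0}(y)$, and there it is a rotated graph of some $\phi\in C^2(\mathbb R^{d-1})$ with $|\nabla\phi|+R_0|\nabla^2\phi|\le1/100$;
- $\min\{R_0,\operatorname{dist}(\cdot,\mathcal B)\}\le c_0|\bar\rho|$ in $\Omega_{4R_0}$.

The points of a compact set of regular points are centres of good balls with common $R_0$ and $c_0$. Constants in statements about a good ball depend on $c_0$ but not on $R_0$. For centres in $\bar\Omega\cap B_{R_0}(y)$, radii $R\le R_0$, $t>0$ and $v\in V$, we have
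$$|\{|\bar\rho|\le t\}\cap\Omega_R|\le ctR^{d-1},\qquad [v-\langle v\rangle_R]_{2,R}\le cR[\nabla v]_{2,2R}.\tag{2.5}$$
From now on, second derivatives are taken in $\Omega\setminus\mathcal B$.

**Proposition 2.3.** *Take a centre and a radius as in (2.5). Let $z\in V$ satisfy $a(z,v)=(\psi,v)$ for all $v\in V$ vanishing outside $B_{2R}$. Then*
$$[\nabla z]_{4,R}+R[\nabla^2z]_{2,R}\le c\big([\nabla z]_{2,2R}+R[\psi]_{2,2R}\big),\tag{2.6}$$
$$[\nabla z]_{\infty,R}\le c\big([\nabla z]_{2,2R}+R[\psi]_{\infty,2R}\big).\tag{2.7}$$

By Lemma 2.1, $A$ is Lipschitz continuous on each side of $\mathcal B$. After rescaling, these are therefore the classical local estimates for coercive boundary and transmission problems. For (2.6) see [14, Ch. 4] and use $H^1\subset L^4$. For (2.7) see [13, Thm. 1.1] at the interface and [1] at the boundary.

**Lemma 2.4.** *Let $B_{R_0}(y)$ be good, $\tilde A=\tilde A[v_1,v_2]$ and $b=|\nabla(v_1-\bar u)|+|\nabla(v_2-\bar u)|$. Then*
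$$|\tilde A-A|\le c\min\{1,b\}+c\,\mathbf 1_{\{|\bar\rho|\le cb\}}\quad\text{in }\Omega_{R_0},\tag{2.8}$$
$$[\tilde A-A]_{4,R}\le c\,([b]_{2,R}/R)^{1/6}\quad\text{for }R\le R_0.\tag{2.9}$$

*Proof.* If $|\bar\rho|>cb$, all strains within distance $b$ of $\varepsilon(\bar u)$ lie on one side of $\{\rho=0\}$. There $\mathbb A$ is bounded, and Lipschitz continuous on bounded sets. This gives (2.8).

Let $\mu=[b]_{2,R}$. We may assume $0<\mu\le R$. By (2.5) and Chebyshev's inequality,
$$R^{-d}|\{|\bar\rho|\le cb\}\cap\Omega_R|\le ct/R+c\mu^2/t^2.$$
The choice $t^3=R\mu^2$ gives $[\tilde A-A]_{4,R}^4\le c\mu^2+c(\mu/R)^{2/3}$, and (2.9) follows. ∎

**Lemma 2.5.** *Let $B_R(y)$ be good, $h\le R/4$, $\zeta\in V$ and $|\zeta|_*=[\nabla\zeta]_{2,R}+R[\nabla^2\zeta]_{2,R}<\infty$. For $q\in\{1,2\}$ and $t>0$,*
$$\|\nabla\zeta\|_{L^q(\Omega_{R/2}\cap\{|\bar\rho|\le t\})}\le c(tR^{d-1})^{1/q}|\zeta|_*,\qquad \|\nabla(\zeta-I_h\zeta)\|_{L^q(\Omega_{R/4})}\le c(hR^{d-1})^{1/q}|\zeta|_*.$$

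*Proof.* The first estimate is trivial for $c_0t\ge R$. The elements that do not meet $\mathcal B$ are handled by (2.1). It remains to treat a strip around the graph $\mathcal B$.

Multiply $|\nabla\zeta|$ by a cutoff, and reflect its restriction to each side across the graph. The sum of the two extensions is a function $Z\in H^1(\mathbb R^d)$ with $|\nabla\zeta|\le Z$ in $\Omega_{R/2}$ and $\|Z\|_{L^2}+R\|\nabla Z\|_{L^2}\le cR^{d/2}|\zeta|_*$. The inequality $\sup Z^2\le2\|Z\|_{L^2}\|Z'\|_{L^2}$ on vertical lines bounds the $L^2$ norm of $Z$ on a strip of width $t$ by $c(tR^{d-1})^{1/2}|\zeta|_*$.

On an element that meets $\mathcal B$, (2.1) and Sobolev's inequality give
$$\|\nabla(\zeta-I_h\zeta)\|_{L^2(T)}\le ch^{d/4}\|Z\|_{L^4(T)}\le c\|Z\|_{L^2(T)}+ch\|\nabla Z\|_{L^2(T)}.$$
Summation proves the case $q=2$. The Cauchy–Schwarz inequality on the strip gives the case $q=1$. ∎

## 3. ERROR ESTIMATES FOR THE STATE

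The next two results include the case $h=0$, with $V_0=V$ and $I_0=\mathrm{id}$. Let $u\in V$, $u_h\in V_h$ and $e=u_h-u$, and let $\tilde A$ be any secant tensor. If $h>0$, we assume that $u$ is continuous on the elements that meet the ball in question. Put
$$\eta=I_hu-u,\qquad \iota(R)=[\nabla\eta]_{2,R}+R^{-1}[\eta]_{2,R}.$$
We call $e$ *orthogonal in $B$* if $(\tilde A\varepsilon(e),\varepsilon(v_h))=0$ for all $v_h\in V_h$ vanishing outside $B$.

**Lemma 3.1.** *If $e$ is orthogonal in $B_r(y)$ and $r\ge8h$, then*
$$[\nabla e]_{2,r/2}\le cr^{-1}[e-\langle e\rangle_r]_{2,r}+c\,\iota(r).$$

*Proof.* Let $\omega$ be a cutoff that equals $1$ on $B_{r/2}$, vanishes outside $B_{3r/4}$ and satisfies $|\nabla\omega|\le c/r$. In this proof, norms are taken over the elements that meet its support. They lie in $B_r$.

Put $w=u_h-I_hu-\langle e\rangle_r$. Then $v_h=I_h(\omega^2w)\in V_h$. Write $\varepsilon(v_h)=\omega^2\varepsilon(w)+q$. Subtracting a constant from $\omega^2$ on $T$ and using inverse estimates, we find
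$$\|q\|_{L^2(T)}\le ch^{-1}\operatorname{osc}_T(\omega^2)\|w\|_{L^2(T)}\le cr^{-1}(\min_T\omega+h/r)\|w\|_{L^2(T)}.$$
For $h=0$ we have $|q|\le cr^{-1}\omega|w|$ instead. Orthogonality gives
$$(\tilde A\varepsilon(w),\omega^2\varepsilon(w))=-(\tilde A\varepsilon(w),q)-(\tilde A\varepsilon(\eta),\omega^2\varepsilon(w)+q).$$
Since $h\|\varepsilon(w)\|_{L^2(T)}\le c\|w\|_{L^2(T)}$, Young's inequality yields $\|\omega\varepsilon(w)\|\le cr^{-1}\|w\|+c\|\nabla\eta\|$. Now apply Korn's inequality to $\omega w\in V$. ∎

The following proposition is the main tool of the paper. Its hypothesis (3.1) allows the size of the coefficient perturbation to depend on the unknown error.

**Proposition 3.2.** *Let $e$ be orthogonal in a good ball $B_{R_0}(y)$. Let $0<\delta\le R_0$, $h\le\delta$ and $[\nabla e]_{2,R_0}\le E\le L\delta$. Assume that, for $\delta\le R\le R_0$,*
$$\iota(R)\le E,\qquad [\tilde A-A]_{4,R}\le L\Big(\frac{\delta+[\nabla e]_{2,R}}{R}\Big)^{1/6}.\tag{3.1}$$
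*Then $[\nabla e]_{2,R}\le c_LE$ for $\delta\le R\le R_0$.*

*Proof.* Put $R_i=2^{-i}R_0$ and $m_i=[\nabla e]_{2,R_i}$. Fix $j\ge2$ with $r:=R_j\ge8\delta$. We estimate $m_{j+1}$ in terms of $m_0,\dots,m_j$.

*The dual problem.* If $e=\langle e\rangle_r$ on $\Omega_r$, then (3.5) below follows at once from Lemma 3.1. Otherwise let $\psi$ be the positive multiple of $(e-\langle e\rangle_r)\mathbf 1_{\Omega_r}$ with $\|\psi\|=r^{-1-d/2}$. It has mean zero unless $B_r$ meets $\Gamma_D$. By (2.5),
$$(\psi,e)=r^{-1}[e-\langle e\rangle_r]_{2,r},\qquad |(\psi,v)|\le c[\nabla v]_{2,2r}\quad\forall v\in V.\tag{3.2}$$
Let $W$ be the space of $v\in V$ vanishing outside $B_{R_0}$. On $W$ we have $\|v\|\le cR_0\|\nabla v\|$. Let $z\in W$ solve $a(z,\cdot)=(\psi,\cdot)$ on $W$. We claim that
$$R_0^{-1}\|z\|_{L^2(\Omega\setminus B_R)}+\|\nabla z\|_{L^2(\Omega\setminus B_R)}\le c\max\{R,r\}^{-d/2},\qquad 0\le R\le R_0.\tag{3.3}$$
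For $R\le4r$ this is the energy estimate. For larger $R$, take $H_0,H_1$ of unit $L^2$ norm that vanish in $B_R$. Let $v\in W$ solve $a(v,\cdot)=R_0^{-1}(H_0,\cdot)+(H_1,\nabla\cdot)$. Then $\|\nabla v\|\le c$, and $v$ solves the homogeneous equation in $B_R$. By (3.2) and (2.7),
$$R_0^{-1}(H_0,z)+(H_1,\nabla z)=(\psi,v)\le c[\nabla v]_{\infty,R/2}\le cR^{-d/2}.$$
This proves (3.3).

*Localization.* Let $\chi$ be a smooth cutoff that equals $1$ on $B_{R_0/4}$ and is supported in $B_{3R_0/8}$. Put $\zeta=\chi z$. If $\langle e\rangle_{R_0/2}\ne0$, then $\psi$ has mean zero. Hence $(\psi,e)=a(z,\chi(e-\langle e\rangle_{R_0/2}))$. This differs from $a(\zeta,e)$ only by terms containing $\nabla\chi$. By (2.5) and (3.3), these terms are bounded by $cm_0$. By orthogonality,
$$a(\zeta,e)=((A-\tilde A)\varepsilon(e),\varepsilon(\zeta))+(\tilde A\varepsilon(e),\varepsilon(\zeta-I_h\zeta)).\tag{3.4}$$

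*Dyadic decomposition.* Let $Q_j=\Omega_r$ and $Q_i=\Omega_{R_i}\setminus B_{R_{i+1}}$ for $1\le i<j$. Cover $Q_i$ by a bounded number of balls of radius $R_i/8$. Then (2.6) and (3.3) give
$$R_i^{-d/4}\|\nabla\zeta\|_{L^4(Q_i)}+R_i^{1-d/2}\|\nabla^2\zeta\|_{L^2(Q_i)}\le cR_i^{-d}.$$
An element that meets $Q_i$ lies in the closure of $Q_i$ and its neighbours. Those that also meet $\mathcal B$ have total measure at most $chR_i^{d-1}$. We use (2.1) with $q=4$ on these elements and with $q=2$ on the others. This gives
$$\|\nabla(\zeta-I_h\zeta)\|_{L^2(Q_i)}\le c(h/R_i)^{1/4}R_i^{-d/2}.$$
By Hölder's inequality, $Q_i$ contributes at most $c([\tilde A-A]_{4,R_i}+(h/R_i)^{1/4})m_i$ to (3.4). Lemma 3.1 and (3.1) now give
$$m_{j+1}\le c_1E+c_1\sum_{i=1}^j\Big(\frac{\delta+m_i}{R_i}\Big)^{1/6}m_i.\tag{3.5}$$

*Induction.* Enlarge $c_1$ so that $m_0,m_1,m_2\le c_1E$. Suppose $m_i\le2c_1E$ for $i\le j$. Since $E\le L\delta$, the sum in (3.5) is at most $c_L(\delta/R_j)^{1/6}E$. So $m_{j+1}\le2c_1E$ whenever $R_j\ge M\delta$, for a suitable $M=M(L)\ge8$.

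The bound therefore holds up to the first index with $R_j<M\delta$. Every $R\in[\delta,R_0]$ lies below one of these radii and is comparable to it. ∎

**Theorem 3.3.** *Let $K$ be a compact set of regular points and $u_h=G_h(\bar g)$. Suppose that $\|\nabla(u_h-\bar u)\|_{L^2(\Omega\cap D)}\le Lh$ for a fixed neighbourhood $D$ of $K$. Then*
$$|\nabla(u_h-\bar u)|+|F(\cdot,\varepsilon(u_h))-F(\cdot,\varepsilon(\bar u))|\le ch$$
*on all elements that meet $K$. Within $K$, the discrete and the exact plastic zone differ only at points within distance $ch$ of $\mathcal B$.*

By (2.2), the hypothesis on the energy error holds whenever $\bar u\in H^2(\Omega)$.

*Proof.* Let $e=u_h-\bar u$ and $\tilde A=\tilde A[u_h,\bar u]$. Consider a good ball with $R_0\ge h$ and $[\nabla e]_{2,R_0}\le L'h$. By (2.1) and (2.9), Proposition 3.2 applies with $\delta=h$ and $E=(L'+c)h$. It gives $[\nabla e]_{2,h}\le c_{L'}h$. An inverse estimate for $u_h-I_h\bar u$ then shows
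$$[\nabla e]_{2,R_0}\le L'h\quad\Longrightarrow\quad|\nabla e|\le c_{L'}h\ \text{ on the elements containing }y.\tag{3.6}$$
Apply this to all $y\in K$. The stress estimate follows from Lemma 2.1. Finally, $\rho(\cdot,\varepsilon(u_h))$ and $\bar\rho$ have the same sign wherever $|\bar\rho|>ch$. ∎

**Theorem 3.4.** *Let $\bar g$ be regular, or let $d=2$ and $\bar g$ be piecewise regular. Then*
$$\|G_h(\bar g)-\bar u\|_{L^2(\Omega)}+h\|\nabla(G_h(\bar g)-\bar u)\|_{L^\infty(\Omega)}\le ch^2.$$

*Proof.* Let $e$ and $\tilde A$ be as in the last proof. By (2.2), $\|e\|_V\le ch$. We shall use the following consequence of (2.8) and Lemma 2.5. If $B_R(x)$ is good, $h\le R/4$ and $|\nabla e|\le Nh$ on $\Omega\cap B_{R/4}(x)$, then
$$\Omega\cap B_{R/4}(x)\text{ contributes at most }c_Nh^2R^{d-1}|\zeta|_*\text{ to the right-hand side of (3.4).}\tag{3.7}$$

*Regular loads.* Theorem 3.3 with $K=\bar\Omega$ gives $|\nabla e|\le ch$. Let $\zeta\in V$ solve $a(\zeta,\cdot)=(e,\cdot)$. A finite covering, (3.7) and (2.6) give $\|e\|^2=a(\zeta,e)\le ch^2\|e\|$.

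*Piecewise regular loads: preparations.* Let $d=2$, $\mathcal Z\neq\emptyset$ and $\vartheta=\operatorname{dist}(\cdot,\mathcal Z)$. The arcs at each point of $\mathcal Z$ have different directions. Hence there is a small $\kappa>0$ such that the balls $B_{\kappa\vartheta(x)}(x)$, $x\in\bar\Omega\setminus\mathcal Z$, are good with a common constant.

Fix a small dyadic radius $r_0$. For $y\in\mathcal Z$ and $R\le2r_0$, the set $\Omega_R$ is a disc or a curvilinear sector. The scaled Poincaré and Friedrichs inequalities hold on $\Omega_R$ and on $\Omega_R\setminus B_{R/2}$.

Suppose that $a(z,v)=(\psi,v)$ for all $v\in V$ vanishing outside $B_R(y)$. Test with $\omega^2(z-z_*)$, where $\omega$ cuts off between $B_{t/2}$ and $B_t$. Here $z_*=0$ if $y\in\Gamma_D$, and otherwise $z_*$ is the mean over $\Omega_t\setminus B_{t/2}$. With Korn's inequality we obtain
$$\|\nabla z\|^2_{L^2(\Omega_{t/2})}\le c\|\nabla z\|^2_{L^2(\Omega_t\setminus B_{t/2})}+ct^2\|\psi\|^2.$$
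Hole filling [21] gives $\lambda\in(0,1)$ such that
$$\|\nabla z\|_{L^2(\Omega_t)}\le c(t/R)^\lambda(\|\nabla z\|+R\|\psi\|),\qquad t\le R\le r_0.\tag{3.8}$$

Next let $z\in V$ solve $a(z,\cdot)=(\psi,\cdot)$ on $V$, and put
$$S=\sum_{t\in2^{\mathbb Z}}\big(\|\nabla z\|_{L^2(\{t\le\vartheta<2t\})}+t\|\psi\|_{L^2(\{t\le\vartheta<2t\})}\big).$$
Suppose that $12h/\kappa\le\delta\le r_0$ and $|\nabla e|\le Nh$ on $\{\vartheta\ge\delta/4\}$. We claim that
$$|(\psi,e)|\le c\|\nabla e\|_{L^2(\{\vartheta<\delta\})}\|\nabla z\|_{L^2(\{\vartheta<\delta\})}+c_Nh^2S.\tag{3.9}$$
Near each $y\in\mathcal Z$, replace $z$ by $\zeta=\langle z\rangle_\delta+\chi(z-\langle z\rangle_\delta)$, where $\chi$ is smooth, vanishes on $B_{\delta/2}(y)$ and equals $1$ outside $B_\delta(y)$. The first term in (3.9) bounds $a(z-\zeta,e)$.

The integrands in (3.4) vanish on $\{\vartheta<\delta/3\}$. Cover the rest of $\Omega$ by balls $B_{R/4}(x)$ with $R=\kappa\vartheta(x)$, using a bounded number for each dyadic shell. By (2.6), the numbers $R|\zeta|_*$ sum to at most $cS$. So (3.7) gives (3.9).

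*Piecewise regular loads: induction.* Put $m(R)=R^{-1}\|\nabla e\|_{L^2(\{\vartheta<R\})}$. Let $r\le r_0$ be dyadic, and suppose that $m(R)\le Mh$ for all dyadic $R\ge r$. For large $M$ this is true when $r=r_0$.

Let $\theta\in(0,1)$ and $\delta=\theta r\ge12h/\kappa$. At each centre $x$ with $\vartheta(x)\ge\delta/4$, we have $[\nabla e]_{2,\kappa\vartheta(x)}\le cMh/\theta$. By (3.6), $|\nabla e|\le Nh$ at these points, with $N=N(M,\theta)$.

Fix $y\in\mathcal Z$ and take $\psi$ as in (3.2). Then $\|\nabla z\|\le c/r$, and (3.8) gives
$$\|\nabla z\|_{L^2(\{\vartheta<t\})}\le cr^{-1}(t/r)^\lambda\quad\text{for }t\le r.$$
The duality argument for (3.3), with (3.8) in place of (2.7), gives
$$\|\nabla z\|_{L^2(\Omega\setminus B_t(y))}\le cr^{-1}(r/t)^\lambda\quad\text{for }r\le t\le r_0.$$
Hence $S\le c/r$. We apply Lemma 3.1 and (3.9) at each $y\in\mathcal Z$ and obtain
$$m(r/2)\le c_2h+c_2\theta^\lambda Mh+c_Nh^2/r,$$
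where $c_2$ does not depend on $M$ or $\theta$. Choose $\theta$ with $c_2\theta^\lambda\le1/3$, and take $M\ge3c_2$. Then $m(r/2)\le Mh$ as long as $r$ exceeds a fixed multiple of $h$.

Thus $m(R)\le ch$ for all $R\ge h$. We use (3.6) where $\kappa\vartheta\ge h$ and an inverse estimate elsewhere. This gives $|\nabla e|\le ch$ in $\Omega$.

Finally take $\psi=e$ and $\delta=12h/\kappa$ in (3.9). By (3.8), $S\le c\|e\|$. Therefore $\|e\|^2\le ch^2\|e\|$. ∎

## 4. ERROR ESTIMATES FOR OPTIMAL CONTROLS

In this section $\bar g$ is regular. Discrete optimal controls need not be regular, so Theorem 3.4 cannot be applied to them. We need an estimate that holds in a whole $L^2$ neighbourhood of $\bar g$.

Put $\mathcal B_t=\{|\bar\rho|\le t\}$. Fix $t_0>0$ such that $K=\mathcal B_{t_0}$ is a compact subset of $\Omega$. Fix $R_0$ such that all balls $B_{R_0}(y)$, $y\in\bar\Omega$, are good and $B_{8R_0}(y)\subset\Omega$ for $y\in K$. By (2.5), $|\mathcal B_t|\le ct$. Since $\bar\rho$ is Lipschitz continuous, it follows that for $\delta\le t\le t_0$,
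$$\mathcal B_t\text{ is covered by at most }ct\delta^{-d}\text{ balls of radius }\delta\text{ with centres in }K.\tag{4.1}$$
Throughout, $\delta\le\delta_0$ for a sufficiently small $\delta_0$. By a *shell* we mean a set $\mathcal B_t\setminus\mathcal B_{t/2}$ with $t=2^{-i}t_0\ge\delta$. The shells, $\mathcal B_\delta$ and $\Omega\setminus K$ cover $\Omega$.

Let $\psi=\bar u-u_d$. The adjoint state $w\in V$ solves $a(w,\cdot)=(\psi,\cdot)$. By Proposition 2.3,
$$\|w\|_{W^{1,\infty}(\Omega)}+\|\nabla^2w\|\le c\|\psi\|_{L^\infty(\Omega)}.$$

**Lemma 4.1.** *Let $\|g-\bar g\|_U\le\delta$, $u=G(g)$ and $v=u-\bar u$. For centres in $K$, $\delta\le R\le R_0$ and $\delta\le t\le t_0$,*
$$[\nabla v]_{2,R}\le c\delta,\qquad[\nabla u]_{2,2R}+[\nabla^2u]_{2,2R}\le c,\qquad\int_{\mathcal B_t}|\nabla v|^4\le ct\delta^4.\tag{4.2}$$
*Moreover, with $j=w|_{\Gamma_N}+\nu(\bar g-g_d)$ and a constant $c_*$ that does not depend on $\nu,u_d,g_d$,*
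$$\big|J(g)-J(\bar g)-(j,g-\bar g)_U-\tfrac\nu2\|g-\bar g\|_U^2-\tfrac12\|v\|^2\big|\le c_*\|\psi\|_{L^\infty}\|g-\bar g\|_U^2.\tag{4.3}$$

*Proof.* Let $\tilde A=\tilde A[u,\bar u]$. Then $v$ is orthogonal, with $h=0$, in every interior ball. Proposition 3.2 with $E=c\delta$ gives the first estimate in (4.2). For $R_0\le R\le4R_0$ this estimate follows from $\|v\|_V\le c\delta$.

With $Q=\nabla\bar u(y)$ we therefore have $[\nabla u-Q]_{2,4R}\le c(\delta+R)$. So (2.4) gives the second estimate. Sobolev's inequality yields $[\nabla v]_{4,\delta}\le c[\nabla v]_{2,\delta}+c\delta[\nabla^2v]_{2,\delta}\le c\delta$. The third estimate now follows from (4.1).

The expression inside the absolute value in (4.3) equals $((A-\tilde A)\varepsilon(v),\varepsilon(w))$. Take $\delta=\|g-\bar g\|_U$. By (2.8), it suffices to show that the integral of $|\nabla v|$ over $\{|\bar\rho|\le c|\nabla v|\}$ is at most $c\delta^2$.

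The set $\mathcal B_\delta$ contributes at most $c\delta^2$ by Hölder's inequality. The set $\Omega\setminus K$ contributes at most $c\|\nabla v\|^2$. A shell contributes at most $ct^{-3}\int_{\mathcal B_t}|\nabla v|^4\le c\delta^4t^{-2}$, and these terms sum to at most $c\delta^2$. ∎

**Lemma 4.2.** *There is $\gamma>0$ such that, for all $g\in U$ with $\delta:=h+\|g-\bar g\|_U\le\delta_0$,*
$$|J_h(g)-J(g)|\le c\,\delta h\log(2\delta/h)+c\,\delta^{2+\gamma}\log(1/\delta).$$

*Proof.* Let $u,v$ be as in Lemma 4.1. Put $u_h=G_h(g)$, $e=u_h-u$ and $E=h+\|e\|_V$.

*The energy error.* Let $\mathcal R_h$ be the Ritz projection for $a$, and let $\theta=v-\mathcal R_hv$. Duality, (2.6) and Lemma 2.5 give $\|\theta\|\le ch^{1/2}\|\theta\|_V$. By the multiplicative trace inequality, $\|\theta\|_U\le ch^{1/4}\|\theta\|_V$. Further,
$$a(\theta,\theta)=a(v,\theta)=(g-\bar g,\theta)_U+((A-\tilde A[u,\bar u])\varepsilon(v),\varepsilon(\theta)).$$
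Let $1/q=1/2-1/p$, with $p$ from (2.3). The tensors are bounded, so (2.9) implies $\|A-\tilde A[u,\bar u]\|_{L^q}\le c\delta^\gamma$ with $\gamma=2/(3q)<1/4$. By (2.3), $\|\theta\|_V\le c\delta^{1+\gamma}$. Inserting $v_h=I_h\bar u+\mathcal R_hv$ in (2.2) gives
$$E\le c(h+\delta^{1+\gamma})\le c\delta.\tag{4.4}$$

*The error near the interface.* Now let $\tilde A=\tilde A[u_h,u]$ and $b=|\nabla v|+|\nabla(u_h-\bar u)|\le2|\nabla v|+|\nabla e|$. For centres in $K$, (4.2) and (2.1) give $\iota(R)\le ch$. The second condition in (3.1) follows from (4.2) and (2.9). Proposition 3.2 therefore gives $[\nabla e]_{2,\delta}\le cE$. By (4.1) and an inverse estimate, for $\delta\le t\le t_0$,
$$\int_{\mathcal B_t}|\nabla e|^2\le ctE^2,\qquad\int_{\mathcal B_t}b^2\le ct\delta^2,\qquad|\nabla(u_h-\bar u)|\le c\delta(\delta/h)^{d/2}\ \text{ on }K.\tag{4.5}$$

*The objective.* We have $J_h(g)-J(g)=(\psi,e)+(v,e)+\frac12\|e\|^2$. The last two terms are $O(\delta E)$. For the first term we use (3.4) with $\zeta=w$. The elements that meet $\mathcal B$ lie in $\mathcal B_{c\delta}$. With $Y=\{|\bar\rho|\le cb\}$, (2.1) and (2.8) give
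$$|(\psi,e)|\le c(h+\|b\|)E+c\int_{\mathcal B_{c\delta}}|\nabla e|+c\int_Y|\nabla e|\le c\delta E+c\int_Y|\nabla e|.$$
The sets $\mathcal B_\delta$ and $\Omega\setminus K$ contribute at most $c\delta E$ to the last integral. By (4.5), each shell contributes at most $ct^{-1}\int_{\mathcal B_t}b|\nabla e|\le c\delta E$.

Suppose that $t$ exceeds a large multiple of $\delta(\delta/h)^{d/2}$. Then the last estimate in (4.5) implies $|\nabla v|\ge t/c$ on the part of $Y$ in the shell. Such a shell contributes at most
$$ct^{-2}\int_{\mathcal B_t}|\nabla v|^2|\nabla e|\le c\delta^2E/t,$$
and these terms sum to at most $c\delta E$. Counting the remaining shells, we obtain
$$|J_h(g)-J(g)|\le c\,\delta E\min\{\log(2\delta/h),\log(1/\delta)\}.$$
The claim follows from (4.4). ∎

**Theorem 4.3.** *Let $\bar g\in U_{\rm ad}$ be regular. Suppose that, for some $\alpha>0$,*
$$J(g)\ge J(\bar g)+\alpha\|g-\bar g\|_U^2\quad\text{for all }g\in U_{\rm ad}\text{ near }\bar g.\tag{4.6}$$
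*Then there is $\epsilon>0$ such that, for small $h$, $J_h$ attains its minimum on $\{g\in U_{\rm ad}\cap U_h:\|g-\bar g\|_U\le\epsilon\}$. Every minimizer $g_h$ satisfies*
$$\|g_h-\bar g\|_U+\|G_h(g_h)-\bar u\|_V\le ch,\qquad|J_h(g_h)-J(\bar g)|\le ch^2.$$
*In particular, $g_h$ is a local solution of the discrete problem.*

**Remark 4.4.** For $f=0$ and $\mathcal C=\mathbb R^d$, condition (4.6) is the conclusion of [6, Thm. 4.6]. By (4.3), it also holds if $(j,g-\bar g)_U\ge0$ on $U_{\rm ad}$ and $\nu>2c_*\|\bar u-u_d\|_{L^\infty}$.

*Proof of Theorem 4.3.* Let $\Pi_h$ be the orthogonal projection onto $U_h$. Then $\Pi_h\bar g\in U_{\rm ad}$. Both $j$ and the traction $\bar g=F(\cdot,\varepsilon(\bar u))n$ are Lipschitz continuous. Hence
$$\|\Pi_h\bar g-\bar g\|_U\le ch,\qquad (j,\Pi_h\bar g-\bar g)_U=(j-\Pi_hj,\Pi_h\bar g-\bar g)_U=O(h^2).$$
Lemmas 4.1 and 4.2 give $J_h(\Pi_h\bar g)\le J(\bar g)+ch^2$. A minimizer $g_h$ exists, because $G_h$ is weakly continuous and the feasible set is nonempty and weakly compact.

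Let $\delta=h+\|g_h-\bar g\|_U$. From (4.6), $J_h(g_h)\le J_h(\Pi_h\bar g)$ and Lemma 4.2 we get
$$\delta^2\le ch^2+c\,\delta h\log(2\delta/h)+c\,\delta^{2+\gamma}\log(1/\delta).$$
For small $\epsilon$ and $h$, the last term can be absorbed. Thus $\delta/h\le c\log(2\delta/h)$, which implies $\delta\le ch$. The estimate for the state follows from (4.4). Finally, Lemma 4.2 and (4.6) give $J_h(g_h)\ge J(g_h)-ch^2\ge J(\bar g)-ch^2$. ∎

## 5. REGULAR LOADS AND SHARPNESS

We first show that regularity persists under perturbations of smooth regular loads.

**Proposition 5.1.** *Let $\mathbb C,\mathbb H$ be constant, $f=0$ and $0<\beta<1$. Let $\bar g$ be regular, with $\Gamma$ and $\mathcal B$ of class $C^\infty$. Suppose that $\bar\rho$ changes sign across $\mathcal B$ and that $\bar u\in C^\infty(\bar\Omega_\pm)$, where $\Omega_\pm=\{x\in\Omega:\pm\bar\rho>0\}$. Then all loads in a $C^{2,\beta}(\Gamma_N)$ neighbourhood of $\bar g$ are regular.*

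*Proof.* Let $X^m$ be the space of functions that belong to $C^{m,\beta}(\bar\Omega_+)$ and to $C^{m,\beta}(\bar\Omega_-)$. We use the Schauder theory of coercive transmission problems in divergence form, which reduces to [1] by flattening and reflection. For $m\ge1$ it states the following. Coefficients in $X^m$, sources in $X^{m-1}+\operatorname{div}X^m$ and tractions in $C^{m,\beta}$ give a solution in $X^{m+1}$, which depends smoothly on these data.

For small $s\in C^{2,\beta}(\mathcal B)$, let $\Phi_s=\mathrm{id}+\chi\,(sn)\circ\pi$. Here $\pi$ is the projection onto $\mathcal B$, $n$ is the unit normal, and $\chi$ is a cutoff that equals $1$ near $\mathcal B$ and vanishes near $\Gamma$. Let $p\in C^{2,\beta}(\bar\Omega_+;\mathbb S)$ vanish on $\mathcal B$, and extend it by zero. Let $u\in V$ solve
$$(\mathbb C(\varepsilon(u)-p\circ\Phi_s^{-1}),\varepsilon(v))=(g,v)_U\qquad\forall v\in V,\tag{5.1}$$
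and put $\mathcal E(p,s,g)=(\nabla u)\circ\Phi_s$.

We claim that $\mathcal E$ is a smooth map into $X^2\cap C(\bar\Omega)$. Pulling (5.1) back by $\Phi_s$ shows that it is smooth into $X^1$. Since $p\circ\Phi_s^{-1}$ is Lipschitz continuous, $u\in H^2_{\rm loc}$. Thus $\partial_iu$ solves the same system in $\Omega$, with $\partial_i(p\circ\Phi_s^{-1})$ in place of $p\circ\Phi_s^{-1}$. The pull-back of this datum is $\nabla p\,(\nabla\Phi_s)^{-1}\mathbf e_i\in X^1$. Multiplying $(\partial_iu)\circ\Phi_s$ by an interior cutoff and using the case $m=1$ again proves the claim away from $\Gamma$. Near $\Gamma$ we have $\Phi_s=\mathrm{id}$, and the case $m=2$ applies to a cutoff of $u$.

Consider the equations
$$\lambda-\Lambda(\tau)=0,\qquad\xi-\Xi(\tau)=0\quad\text{in }C^{2,\beta}(\bar\Omega_+),\qquad\tau=\operatorname{sym}\mathcal E(\lambda\xi,s,g),\tag{5.2}$$
for unknowns $(\lambda,\xi,s)$ of class $C^{2,\beta}$ with $\lambda=0$ on $\mathcal B$. For $g=\bar g$ they are solved by $\bar\lambda=\Lambda(\varepsilon(\bar u))$, $\bar\xi=\Xi(\varepsilon(\bar u))$ and $s=0$.

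For a variation $(\dot\lambda,\dot\xi,\dot s)$ put $\dot\Phi=\chi\,(\dot sn)\circ\pi$, $\lambda'=\dot\lambda-\nabla\bar\lambda\,\dot\Phi$ and $\xi'=\dot\xi-\nabla\bar\xi\,\dot\Phi$. Transversality gives $\partial_n\bar\lambda\ne0$ on $\mathcal B$. So $(\dot\lambda,\dot\xi,\dot s)\mapsto(\lambda',\xi')$ is an isomorphism onto $C^{2,\beta}(\bar\Omega_+;\mathbb R\times\mathbb S)$.

The derivative of (5.2) can be identified in $L^2$, since $\nabla\bar u$ and the extension of $\bar\lambda\bar\xi$ are Lipschitz continuous. It equals
$$(\lambda'-D\Lambda\,\varepsilon(u'),\ \xi'-D\Xi\,\varepsilon(u')),$$
where $u'$ solves (5.1) with $s=0$, $g=0$ and $p=(\lambda'\bar\xi+\bar\lambda\xi')\mathbf 1_{\Omega_+}$. Prescribing the value $(r_1,r_2)$ of this derivative is equivalent to
$$a(u',v)=\int_{\Omega_+}\mathbb C(r_1\bar\xi+\bar\lambda r_2):\varepsilon(v)\qquad\forall v\in V.$$
This problem has a unique solution in $X^3$. So the derivative is invertible, and the implicit function theorem solves (5.2) for $g$ near $\bar g$.

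The resulting field $\tau$ is continuous and close to $\varepsilon(\bar u)$ in $X^1$, and $\rho(\tau)=0$ on $\mathcal B$. Hence $\pm c\rho(\tau)\ge\operatorname{dist}(\cdot,\mathcal B)$ on $\Omega_\pm$. It follows that $p=P(\tau)$ in all of $\Omega$, so $u=G(g)$. This state is regular, with interface $\Phi_s(\mathcal B)$. ∎

**Example 5.2.** Let $\Omega=\{r_1<r<r_2\}$, $r=|x|$, be clamped at $r=r_2$. Let the material be homogeneous and isotropic, with bulk modulus $k_0$, and let $f=0$. For $u=\zeta(r)x$ and $q=-r\zeta'>0$, the stress is
$$k_0(d\zeta-q)I-S(q)(\mathbf e_r\otimes\mathbf e_r)^D.$$
Here $S$ is increasing and piecewise affine, with one kink at the yield strain. Equilibrium reduces to $k_0q+\frac{d-1}dS(q)=Cr^{-d}$. Thus $q$ is piecewise smooth, with strictly negative one-sided derivatives. The constant $C$ can be chosen to place the interface at any radius in $(r_1,r_2)$. The corresponding constant normal load satisfies the hypotheses of Proposition 5.1.

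For the two lower bounds we take $d=2$, polar coordinates $(r,\varphi)$ and
$$\Omega=\{r_1<r<2\},\quad 0<r_1<1,\quad\Gamma_D=\{r=2\},\quad\mathbb C\tau=\tau/r,\quad\mathbb H\tau=\tau,\quad\sigma_0=1/\sqrt2.$$
Then
$$P(x,\tau)=\frac{r}{1+r}\,\rho_+\,\frac{\tau^D}{|\tau^D|}.$$
The tensor $N=\sqrt2\,(\operatorname{sym}\mathbf e_1\otimes\mathbf e_r)^D$ has norm one. We prescribe $\bar u$ and define $f\in L^\infty$ and $\bar g$ by (1.2).

**Proposition 5.3.** *For every $k\ge1$ there are data and meshes that satisfy the hypotheses of Theorem 4.3, with $U_{\rm ad}=U_h=U$ and $\bar u\in V_h$, such that $\|g_h-\bar g\|_U\ge h/c$.*

*Proof.* Take $\bar u=(r-2)\mathbf e_1$. Then $\bar\rho=(1/r-1)/\sqrt2$, so $\bar g$ is regular and $\mathcal B$ is the unit circle. Use quasi-uniform rectangular grids in $(r,\varphi)$, cut into triangles, such that $\mathcal B$ runs through the middle of a ring of cells. Then $\bar u\in V_h$, and so $G_h(\bar g)=\bar u$.

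*The data.* The field $z=(r-2)\mathbf e_\varphi$ solves $\operatorname{div}A\varepsilon(z)=0$ for $r>1$. On the plastic side $A$ is analytic up to $\mathcal B$. By the Cauchy–Kovalevskaya theorem, $z$ continues to a solution on a ring $r_1\le r\le1$, with continuous displacement and traction. We fix $r_1$ in this way. Then $a(z,\cdot)=(g_0,\cdot)_U$ for a smooth $g_0$.

The jump of $A$ across $\mathcal B$ is $-\frac12N\otimes N$. We have $N\mathbf e_r\ne0$, and on the elastic side $N:\varepsilon(z)$ is a nonzero multiple of $\sin\varphi$. Hence $\partial_rz$ jumps wherever $\sin\varphi\neq0$.

Let $w=\chi z$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $\mathcal B$. Choose $u_d=\bar u+\operatorname{div}A\varepsilon(w)$ and $g_d=\bar g$. Then $w$ is the adjoint state and $j=0$. For large $\nu$, (4.6) holds by Remark 4.4.

*The discrete adjoint.* Let $w_h=\mathcal R_hw$. On at least $1/(ch)$ triangles, $\partial_rw$ is within $O(h)$ of a step function whose jump is bounded below, while $\partial_rw_h$ is a polynomial in $(r,\varphi)$. Hence $\|w-w_h\|_V^2\ge h/c$. The Ritz error of $z-w\in H^2(\Omega)$ is $O(h)$. Since $w=0$ on $\Gamma_N$, we get
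$$-(g_0,w_h)_U=a(z-\mathcal R_hz,w-w_h)\ge h/c.$$
Thus $n_h:=\|w_h\|_U\ge h/c$. We also have $\|\nabla w_h\|_{L^\infty}\le c$. This follows from Proposition 3.2 for the pair $(hw,hw_h)$ with $\tilde A=A$ and $\delta=h$, and an inverse estimate.

*The discrete objective.* Let $s=\|g-\bar g\|_U\le h$, $e=G_h(g)-\bar u\in V_h$ and $\tilde A=\tilde A[G_h(g),\bar u]$. Since $I_h\bar u=\bar u$, Proposition 3.2 applies on $K$ with $\delta=h$ and $E=cs$. It gives $|\nabla e|\le cs$ on $K$. By (2.8), $\int_\Omega|A-\tilde A||\nabla e|\le cs^2$. Now
$$(\psi,e)=a(w_h,e)=(g-\bar g,w_h)_U+((A-\tilde A)\varepsilon(e),\varepsilon(w_h)).$$
Therefore
$$|J_h(g)-J_h(\bar g)-(w_h,g-\bar g)_U|\le c_3s^2.$$
Choose $s_0=c_4h\le h$ with $c_3s_0\le n_h/2$. The control $\bar g-s_0w_h/n_h$ lowers $J_h$ by at least $s_0n_h/2$. A control with $s<s_0/3$ lowers it by less. Hence $\|g_h-\bar g\|_U\ge s_0/3$. ∎

**Proposition 5.4.** *Let $\bar u=\frac12(|x|^2-4)\mathbf e_1$, so that $\bar\rho\equiv0$ and the loads are smooth. Let $k=1$, and let the elements that do not touch $\Gamma$ be affine. Then $\|G_h(\bar g)-\bar u\|\ge h/c$ for small $h$.*

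*Proof.* Let $u_h=G_h(\bar g)$, $e=u_h-\bar u$, $\rho_h=\rho(\cdot,\varepsilon(u_h))$ and $P_h=P(\cdot,\varepsilon(u_h))$. We have $\|e\|_V\le ch$ and
$$\rho_h=r^{-1}N:\varepsilon(e)+O(|\nabla e|^2),\qquad P_h:N=\frac r{1+r}(\rho_h)_++O(|\nabla e|^2).\tag{5.3}$$
Take $z=\zeta(r)\mathbf e_1\in V$ with $0\le\zeta'\in C_c^\infty(r_1,2)$ and $\zeta'\not\equiv0$. Then $\varepsilon(z)^D=\zeta'N/\sqrt2$. Galerkin orthogonality with $I_hz$ gives
$$(\mathbb C\varepsilon(e)-\mathbb CP_h,\varepsilon(z))=O(h^2).$$
Integration by parts gives $|(\mathbb C\varepsilon(e),\varepsilon(z))|\le c\|e\|$. By (5.3), $\int\zeta'(\rho_h)_+\le c(\|e\|+h^2)$. Integrating by parts in the first relation of (5.3) gives the same bound for $|\int\zeta'\rho_h|$. Hence
$$\int_\Omega\zeta'|\rho_h|\le c(\|e\|+h^2).$$
On an affine element, $\rho_h=c_T/r-\sigma_0$ with a constant $c_T$. Whatever its value, $\int_T|\rho_h|\ge h|T|/c$. So the left-hand side is at least $h/c$. ∎

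## REFERENCES

[1] S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.* **17** (1964) 35–92.

[2] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** (1987) 803–847.

[3] I. Babuška, The finite element method for elliptic equations with discontinuous coefficients. *Computing* **5** (1970) 207–213.

[4] P. Bammer, L. Banz and A. Schröder, Mixed finite elements of higher-order in elastoplasticity. arXiv:2401.09080 (2024).

[5] C. Bernardi, Optimal finite-element interpolation on curved domains. *SIAM J. Numer. Anal.* **26** (1989) 1212–1240.

[6] T. Betz and C. Meyer, Second-order sufficient optimality conditions for optimal control of static elastoplasticity with hardening. *ESAIM: COCV* **21** (2015) 271–300.

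[7] C. Carstensen, Numerical analysis of the primal problem of elastoplasticity with hardening. *Numer. Math.* **82** (1999) 577–597.

[8] C. Christof and C. Meyer, A note on a priori $L^p$-error estimates for the obstacle problem. *Numer. Math.* **139** (2018) 27–45.

[9] C. Clason, V.H. Nhu and A. Rösch, Numerical analysis of a nonsmooth quasilinear elliptic control problem: I. Explicit second-order optimality conditions. arXiv:2203.16865 (2022).

[10] M. Dobrowolski and R. Rannacher, Finite element methods for nonlinear elliptic systems of second order. *Math. Nachr.* **94** (1980) 155–172.

[11] G. Dolzmann, Optimal convergence for the finite element method in Campanato spaces. *Math. Comp.* **68** (1999) 1397–1427.

[12] W. Han and B.D. Reddy, *Plasticity*. Springer, New York (1999).

[13] Y.Y. Li and L. Nirenberg, Estimates for elliptic systems from composite material. *Comm. Pure Appl. Math.* **56** (2003) 892–925.

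[14] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press (2000).

[15] C. Meyer and O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem. *SIAM J. Numer. Anal.* **51** (2013) 605–628.

[16] C. Meyer and M. Weymuth, A priori error analysis for an optimal control problem governed by a variational inequality of the second kind. arXiv:2011.12199 (2020).

[17] J.A. Nitsche and A.H. Schatz, Interior estimates for Ritz–Galerkin methods. *Math. Comp.* **28** (1974) 937–958.

[18] R. Rannacher and R. Scott, Some optimal error estimates for piecewise linear finite element approximations. *Math. Comp.* **38** (1982) 437–445.

[19] R. Rannacher and F.-T. Suttmeier, A posteriori error control in finite element methods via duality techniques: application to perfect plasticity. *Comput. Mech.* **21** (1998) 123–133.

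[20] A.H. Schatz and L.B. Wahlbin, Maximum norm estimates in the finite element method on plane polygonal domains. Part 1. *Math. Comp.* **32** (1978) 73–109.

[21] K.-O. Widman, Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5** (1971) 299–308.
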